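\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Robust Monotonic Convergence in Iterative Learning Control: an Elementary Proof of the SOS Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Su on iterative learning control (ILC). The theorem concerns a stable single-input single-output plant that depends rationally on a parameter in a simplex, a fixed Q-filter, and a learning function of prescribed order, both filters having finite impulse response. It identifies the square of the best robust monotonic convergence rate with the infimum of a sequence of sum of squares (SOS) programs. The original proof invokes the matrix version of P\'olya's theorem and the factorization theorem for positive semidefinite univariate matrix polynomials. We show that the factorization theorem is unnecessary: P\'olya's multiplier preserves a constant diagonal block, so that one complex square can be completed explicitly. The multiplier itself comes from one coefficient inequality that holds at all frequencies at once. The same inequality proves the time-domain version of the theorem.
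\end{abstract}

\section{Introduction}

In iterative learning control (ILC), a task is executed repeatedly and the input is corrected after each trial by a filtered copy of the tracking error \cite{arimoto,bristow}. One wants the distance between the error and its limit to contract at every trial, for every plant in an uncertainty set. Sufficient conditions for this robust monotonic convergence have been obtained from interval models \cite{ahn} and from $\mu$ analysis \cite{wijdeven}, among other methods.

Su \cite{su} gave a necessary and sufficient condition for single-input single-output plants that depend rationally on a parameter in a simplex. For a fixed Q-filter and a learning function of any prescribed order, it turns the minimization of the contraction rate into a sequence of sum of squares (SOS) programs, and hence into linear matrix inequalities (LMIs). The main result is the frequency-domain theorem for stable plants \cite[Lemma 10 and Theorem 12]{su}, where positivity must be certified on the simplex and the unit circle together. Its proof rests on two outside theorems. The matrix version of P\'olya's theorem \cite[Theorem 3]{scherer} is applied at each frequency, and a common exponent is then taken. Each resulting coefficient is factored by the theorem that positive semidefinite univariate matrix polynomials are SOS \cite[Theorem 4]{chesi}, which is a form of the matrix Fej\'er--Riesz theorem. For scalar polynomials on cylinders, the strategy of treating one variable as a parameter appears in \cite{powers,escorcielo}.

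We know of no other proof of Su's theorem, but the factorization theorem has several, e.g., \cite{dritschel,ephremidze,hanselka}. The most elementary one known to us is that of Ephremidze \cite{ephremidze}. It performs Gaussian elimination over the rational functions, removes the poles of the factor from the unit disc, removes the zeros of its determinant from the disc, and finally uses analytic continuation to show that the factor is a polynomial of the right degree.

This note keeps Su's plan of expanding in the uncertain parameter, but dispenses with the factorization theorem. Every coefficient to be factored is a $3\times3$ matrix whose lower $2\times2$ block is a \emph{constant} multiple of the identity. Once its two off-diagonal entries are combined into one complex entry, a polynomial factor can be written down, see \eqref{eq:B}. No poles arise, and the zeros of the factor are irrelevant. If the denominator of the error transfer function is made real in the usual way, this factor already has the required degree. For any other way of writing that function with a nonvanishing real denominator, a projection lowers the degree. We also prove the bound on the multiplier directly, so the argument uses nothing beyond linear algebra, compactness and the fundamental theorem of algebra.

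The individual tools are classical. Lemma~\ref{lem:coef} is P\'olya's theorem \cite{polya} with the bound of Powers and Reznick \cite{reznick}, extended to matrices in \cite{scherer}. Our proof is a compressed form of the comparison of falling factorials with powers in \cite{reznick,deklerk}. Completing a square is the first step of \cite{ephremidze}, and the projection is the degree-reduction step for paraunitary filter banks \cite{vaidyanathan}. Our contribution is to notice that the constant block survives the multiplier, and that this reduces the matrix factorization to a scalar one.

Section II proves the coefficient inequality and the time-domain theorem. Section III proves the main theorem, using only Lemma~\ref{lem:coef} from Section II. Section IV computes a certificate by hand, and Section V concludes.

\subsection*{Notation}

We write $\mathbb{N}=\{0,1,\ldots\}$, $j$ for the imaginary unit, $\T$ for the unit circle and $B^{*}$ for the conjugate transpose of $B$. Real parts of matrices are taken entrywise, and matrix inequalities refer to the semidefinite order. For $\lambda\in\mathbb{R}^{n}$, put
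\[
s=s(\lambda)=\lambda_{1}+\cdots+\lambda_{n},\qquad\lambda^{2}=(\lambda_{1}^{2},\ldots,\lambda_{n}^{2}),
\]
so that $s(\lambda^{2})=\|\lambda\|_{2}^{2}$. The simplex is $\Lambda=\{\lambda:\lambda_{i}\ge0,\ s(\lambda)=1\}$. For $\alpha,\beta\in\mathbb{N}^{n}$ we use $|\alpha|=\sum\alpha_{i}$, $\alpha!=\prod\alpha_{i}!$ and $\lambda^{\alpha}=\prod\lambda_{i}^{\alpha_{i}}$, and $\alpha\le\beta$ is meant entrywise. If a matrix polynomial $G$ has degree $d$ in $\lambda$, then $\hom(G)$ is obtained by replacing each $\lambda^{\alpha}$ with $s^{d-|\alpha|}\lambda^{\alpha}$. It is homogeneous of degree $d$ and agrees with $G$ on $\Lambda$.

A trigonometric polynomial of degree at most $D$ is a function $\sum_{|i|\le D}c_{i}z^{i}$ on $\T$. With $z=x_{1}+jx_{2}$, every polynomial of degree at most $D$ in $(x_{1},x_{2})$ restricts to such a function.

\subsection*{Sums of squares}

A real matrix polynomial is SOS if it is a finite sum of terms $G^{T}G$ with $G$ a real matrix polynomial. The factors may be rectangular, since they can be split into rows and padded with zeros. Being SOS is an LMI feasibility condition on the coefficients \cite{chesi}. We use two elementary facts.

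\emph{(F1) If $R$ is a complex matrix polynomial in real variables, then $\re(R^{*}R)$ is SOS.} Indeed, it equals $R_{1}^{T}R_{1}+R_{2}^{T}R_{2}$, where $R=R_{1}+jR_{2}$ with $R_{1},R_{2}$ real.

\emph{(F2) A scalar trigonometric polynomial $t$ of degree $e$ that is positive on $\T$ equals $|h|^{2}$ on $\T$ for a polynomial $h(z)$ of degree $e$.} This is the scalar Fej\'er--Riesz lemma, with the following usual proof. As $t(z)=\overline{t(1/\bar{z})}$, the $2e$ roots of $z^{e}t(z)$ form pairs $\zeta,1/\bar{\zeta}$ with $0<|\zeta|<1$. On $\T$ we have $z^{-1}(z-\zeta)(z-1/\bar{\zeta})=-|z-\zeta|^{2}/\bar{\zeta}$. So $t$ is a constant multiple of $\prod|z-\zeta|^{2}$, and the constant must be positive.

\section{Time-domain results}

Let $\mathbf{P}(\lambda)$ be the lower triangular Toeplitz matrix formed from the first $N$ Markov parameters of the plant. We assume that these are rational in $\lambda$ without poles on $\Lambda$, and that $\mathbf{P}(\lambda)$ is invertible on $\Lambda$. Let $\mathbf{Q}$ and $\mathbf{L}$ be the Toeplitz matrices of the Q-filter and the learning function, and let $l$ collect the free coefficients of $\mathbf{L}$. Under the update $\mathbf{u}\mapsto\mathbf{Q}(\mathbf{u}+\mathbf{L}\mathbf{e})$, each trial multiplies the deviation of the error $\mathbf{e}$ from its limit by
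\[
\mathbf{P}(\lambda)\mathbf{Q}\bigl(I-\mathbf{L}\mathbf{P}(\lambda)\bigr)\mathbf{P}(\lambda)^{-1}=\frac{W(l,\lambda)}{a(\lambda)}.
\]
Here $W$ and $a$ are polynomial in $\lambda$, $W$ is affine in $l$, and $a$ has no zero on $\Lambda$. For polynomial Markov parameters one may take $a=\det\mathbf{P}$. In general one also clears their denominators.

\begin{problem}\label{prob:time}
For fixed $\mathbf{Q}$, minimize over $l$ the rate $\gamma_{N}(l)=\max_{\lambda\in\Lambda}\bar{\sigma}\bigl(W(l,\lambda)/a(\lambda)\bigr)$, where $\bar{\sigma}$ is the largest singular value.
\end{problem}

In the next lemma the exponent depends on $F$ only through its degree and two bounds. This is what will let one exponent serve all frequencies in Section III.

\begin{lem}\label{lem:coef}
Let $F(\lambda)=\sum_{|\alpha|=d}F_{\alpha}\lambda^{\alpha}$ have real symmetric coefficients, and let $\epsilon,\rho>0$ satisfy
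\[
F\ge\epsilon I\ \text{ on }\Lambda,\qquad F_{\alpha}\le\rho\,\frac{d!}{\alpha!}\,I\ \text{ for all }\alpha.
\]
If $k\in\mathbb{N}$ and $k+d>\binom{d}{2}\rho/\epsilon$, then $s^{k}F=\sum_{|\beta|=k+d}C_{\beta}\lambda^{\beta}$ with every $C_{\beta}>0$.
\end{lem}

\begin{IEEEproof}
Put $r=k+d$ and $G=\rho s^{d}I-F$. The coefficients $G_{\alpha}$ of $G$ are positive semidefinite. For $|\beta|=r$ we have $\beta/r\in\Lambda$, so $G(\beta)\le(\rho-\epsilon)r^{d}I$. Expand $s^{k}F=\rho s^{r}I-s^{k}G$ by the multinomial theorem and use $\beta!/(\beta-\alpha)!\le\beta^{\alpha}$:
\begin{equation}\label{eq:coef}
\frac{\beta!}{k!}\,C_{\beta}=\rho\frac{r!}{k!}I-\sum_{\alpha\le\beta}\frac{\beta!}{(\beta-\alpha)!}\,G_{\alpha}\ \ge\ \rho\frac{r!}{k!}I-G(\beta)\ \ge\ r^{d}\left(\epsilon-\binom{d}{2}\frac{\rho}{r}\right)I>0.
\end{equation}
The second inequality uses $r!/k!=r^{d}\prod_{i=0}^{d-1}(1-i/r)\ge r^{d}\bigl(1-\binom{d}{2}/r\bigr)$.
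\end{IEEEproof}

\vspace{2mm}
Define
\[
M(\eta,l,\lambda)=\hom\begin{pmatrix}\eta a^{2}I & W^{T}\\ W & I\end{pmatrix},
\]
and let $d$ be its degree in $\lambda$. We obtain \cite[Lemma 4 and Theorem 6]{su}.

\begin{thm}\label{thm:time}
Under the assumptions of this section, $\eta>\gamma_{N}(l)^{2}$ if and only if there are $\epsilon>0$ and $k\in\mathbb{N}$ such that
\begin{equation}\label{eq:sostime}
\bigl(M(\eta,l,\lambda^{2})-\epsilon\|\lambda\|_{2}^{2d}I\bigr)\|\lambda\|_{2}^{2k}\quad\text{is SOS}.
\end{equation}
Hence the infimum of $\eta$ over all $(\eta,l,\epsilon,k)$ satisfying \eqref{eq:sostime} is the square of the optimal rate in Problem~\ref{prob:time}.
\end{thm}

\begin{IEEEproof}
By a Schur complement, $\eta>\gamma_{N}(l)^{2}$ means that $M>0$ on $\Lambda$. If \eqref{eq:sostime} holds and $\lambda\in\Lambda$, evaluation at $(\sqrt{\lambda_{1}},\ldots,\sqrt{\lambda_{n}})$ gives $M(\eta,l,\lambda)\ge\epsilon I$. Conversely, if $M>0$ on $\Lambda$, choose $\epsilon>0$ with $M\ge2\epsilon I$ there. Apply Lemma~\ref{lem:coef} to $F=M-\epsilon s^{d}I$, with $\rho$ and then $k$ large. The matrix in \eqref{eq:sostime} equals $\sum_{\beta}(\lambda^{\beta}C_{\beta}^{1/2})^{T}(\lambda^{\beta}C_{\beta}^{1/2})$.
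\end{IEEEproof}

\section{z-domain results}

Let $P(z,\lambda)$ be a scalar rational transfer function with monic denominator, whose coefficients are rational in $\lambda$ without poles on $\Lambda$. As in \cite{su}, the plant is stable for all $\lambda\in\Lambda$. We need only that its denominator has no zero on $\T\times\Lambda$. The Q-filter $Q(z)$ and the learning function $L(z)$ are real Laurent polynomials of arbitrary prescribed orders, possibly non-causal, and $l$ collects the free coefficients of $L$. The trial-to-trial error transfer function and the convergence rate are
\[
f(l,z,\lambda)=Q(z)\bigl[1-zL(z)P(z,\lambda)\bigr],\qquad\gamma(l)=\max_{\T\times\Lambda}|f(l,z,\lambda)|.
\]
Robust monotonic convergence is the condition $\gamma(l)<1$.

\begin{problem}\label{prob:z}
For fixed $Q$, find $\gamma^{\star}=\inf_{l}\gamma(l)$ and the vectors $l$ that attain it.
\end{problem}

With $z=x_{1}+jx_{2}$, fix any representation
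\begin{equation}\label{eq:nu}
f=\frac{\nu_{1}+j\nu_{2}}{\nu_{3}}\qquad\text{on }\T\times\Lambda.
\end{equation}
Here the $\nu_{i}$ are real polynomials in $(x_{1},x_{2},\lambda)$, the numerators $\nu_{1},\nu_{2}$ are affine in $l$, and $\nu_{3}$ is independent of $l$ and has no zero on $\T\times\Lambda$. Remark~\ref{rem:usual} recalls the usual choice. Following \cite{su}, put
\[
T(z,\lambda)=\begin{pmatrix}\eta\nu_{3}^{2} & \nu_{1} & \nu_{2}\\ \nu_{1} & 1 & 0\\ \nu_{2} & 0 & 1\end{pmatrix},\qquad\bar{T}=\hom(T),
\]
where the dependence on $(\eta,l)$ is suppressed. Let $D$ and $d$ be the degrees of $T$ in $(x_{1},x_{2})$ and in $\lambda$. The proofs use them only as upper bounds, so a drop in degree at special values of $l$ is harmless. By a Schur complement,
\begin{equation}\label{eq:schur}
\eta>\gamma(l)^{2}\quad\Longleftrightarrow\quad T>0\ \text{ on }\T\times\Lambda.
\end{equation}
Finally, $\T\setminus\{-1\}$ is parameterized by
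\[
\phi(x)=\frac{1+jx}{1-jx}=\frac{1-x^{2}}{1+x^{2}}+j\frac{2x}{1+x^{2}},\qquad x\in\mathbb{R}.
\]

\subsection{Nominal case}

When there is no uncertainty, $T-\epsilon I$ is a matrix of the form
\begin{equation}\label{eq:C}
C(z)=\begin{pmatrix}a(z) & b_{1}(z) & b_{2}(z)\\ b_{1}(z) & c & 0\\ b_{2}(z) & 0 & c\end{pmatrix},
\end{equation}
where $a,b_{1},b_{2}$ are real-valued trigonometric polynomials of degree at most $D$, and $c$ is a constant.

\begin{lem}\label{lem:square}
If a matrix $C$ of the form \eqref{eq:C} is positive definite on $\T$, then $(1+x^{2})^{D}C(\phi(x))$ is SOS.
\end{lem}

\begin{IEEEproof}
Dividing by $c>0$, assume $c=1$. Put $b=b_{1}+jb_{2}$, and take $m\in\mathbb{N}$ such that $z^{m}b$ is a polynomial in $z$. Since $a-|b|^{2}=\det C>0$, (F2) gives a polynomial $h$ with $a-|b|^{2}=|h|^{2}$ on $\T$. Then, on $\T$,
\begin{equation}\label{eq:B}
B(z)=\begin{pmatrix}h & 0 & 0\\ z^{m}b & z^{m} & jz^{m}\end{pmatrix}\quad\text{satisfies}\quad B^{*}B=\begin{pmatrix}a & \bar{b} & j\bar{b}\\ b & 1 & j\\ -jb & -j & 1\end{pmatrix}.
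\end{equation}
Thus $B^{*}B$ is a trigonometric polynomial of degree at most $D$ with real part $C$.

We may assume $\deg B\le D$. Indeed, if $B=B_{0}+\cdots+B_{e}z^{e}$ with $e>D$, then $B_{0}^{*}B_{e}=0$, because this is the coefficient of $z^{e}$ in $B^{*}B$. The orthogonal projector $\Pi$ onto the range of $B_{e}$ therefore satisfies $\Pi B_{0}=0$ and $(I-\Pi)B_{e}=0$. So $(I-\Pi+z^{-1}\Pi)B$ is a polynomial of degree less than $e$. As $I-\Pi+z^{-1}\Pi$ is unitary on $\T$, we can replace $B$ by this polynomial without changing $B^{*}B$, and repeat.

Now $R(x)=(1-jx)^{D}B(\phi(x))$ is a polynomial, and $(1+x^{2})^{D}C(\phi(x))=\re(R^{*}R)$ is SOS by (F1).
\end{IEEEproof}

\subsection{Uncertain case}

For $\epsilon>0$ and $k\in\mathbb{N}$, Su's condition concerns the matrix polynomial
\begin{equation}\label{eq:S}
S_{\epsilon,k}(x,\lambda)=(1+x^{2})^{D}\Bigl(\bar{T}(\phi(x),\lambda^{2})-\epsilon\|\lambda\|_{2}^{2d}I\Bigr)\|\lambda\|_{2}^{2k}.
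\end{equation}
The next lemma and theorem are \cite[Lemma 10 and Theorem 12]{su}, with the same multiplier and the same power of $1+x^{2}$.

\begin{lem}\label{lem:main}
For every $l$ and $\eta$, we have $\eta>\gamma(l)^{2}$ if and only if $S_{\epsilon,k}$ is SOS for some $\epsilon>0$ and $k\in\mathbb{N}$.
\end{lem}

\begin{IEEEproof}
``$\Leftarrow$'' For $\lambda\in\Lambda$, evaluating $S_{\epsilon,k}$ at $(x,\sqrt{\lambda_{1}},\ldots,\sqrt{\lambda_{n}})$ gives $T(\phi(x),\lambda)\ge\epsilon I$. By continuity this extends to $z=-1$, and \eqref{eq:schur} applies.

``$\Rightarrow$'' By \eqref{eq:schur} and compactness, there is $\epsilon>0$ with $T\ge2\epsilon I$ on $\T\times\Lambda$. Then $F=\bar{T}-\epsilon s^{d}I$ satisfies $F\ge\epsilon I$ there. Its coefficients $F_{\alpha}(z)$ are bounded on $\T$, so Lemma~\ref{lem:coef} applies with the same $\rho$ and $k$ for all $z\in\T$:
\begin{equation}\label{eq:expand}
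s^{k}F(z,\lambda)=\sum_{|\beta|=k+d}C_{\beta}(z)\lambda^{\beta},\qquad C_{\beta}>0\ \text{ on }\T.
\end{equation}
The left side has trigonometric degree at most $D$, and its lower $2\times2$ block is $(1-\epsilon)s^{k+d}I$, which does not involve $z$. Hence every $C_{\beta}$ has the form \eqref{eq:C}. By Lemma~\ref{lem:square},
\[
S_{\epsilon,k}(x,\lambda)=\sum_{|\beta|=k+d}(\lambda^{\beta})^{2}\,(1+x^{2})^{D}C_{\beta}(\phi(x))
\]
is SOS.
\end{IEEEproof}

\begin{rem}\label{rem:usual}
The usual way to obtain \eqref{eq:nu} is to write $f=u/v$ with polynomials $u,v$ in $(z,\lambda)$, where $v$ is independent of $l$ and has no zero on $\T\times\Lambda$, and to set $\nu_{1}+j\nu_{2}=u\bar{v}$ and $\nu_{3}=|v|^{2}$. For this choice even the projection in Lemma~\ref{lem:square} is unnecessary. Leaving aside the trivial case $u=0$, let $m'$ and $m$ be the degrees of $u$ and $v$ in $z$. Then $u\bar{v}$ has degree $m+m'$ in $(x_{1},x_{2})$, so $m+m'\le D$. For each $C_{\beta}$, the function $b$ is a linear combination of $z^{-m},\ldots,z^{m'}$. Therefore $z^{m}b$, $z^{m}$ and $a-|b|^{2}$ have degree at most $D$, and so does $h$. Formula \eqref{eq:B} is then the required factor as it stands.
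\end{rem}

\begin{thm}\label{thm:main}
Under the assumptions of this section, and for any representation \eqref{eq:nu}, let
\begin{equation}\label{eq:program}
\eta^{\star}=\inf_{\eta,\epsilon>0,\ k\in\mathbb{N},\ l}\ \eta\qquad\text{subject to}\qquad S_{\epsilon,k}\ \text{is SOS}.
\end{equation}
Then $\gamma^{\star}=\sqrt{\eta^{\star}}$. A vector $l^{\star}$ solves Problem~\ref{prob:z} if and only if it is optimal in \eqref{eq:program}, that is, fixing $l=l^{\star}$ leaves the infimum equal to $\eta^{\star}$.
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:main}, for each fixed $l$ the feasible values of $\eta$ form the interval $(\gamma(l)^{2},\infty)$, whose infimum is $\gamma(l)^{2}$. Minimizing over $l$ gives both assertions.
\end{IEEEproof}

\begin{rem}
The program is written with ``min'' in \cite{su}. This has to be read as an infimum, because the interval above is open. For fixed $k$, the matrix \eqref{eq:S} is affine in $(\eta,\epsilon,l)$, so \eqref{eq:program} becomes a semidefinite program. Multiplication by $\|\lambda\|_{2}^{2}$ preserves the SOS property, so the values of these programs are nonincreasing in $k$ and converge to $(\gamma^{\star})^{2}$. The theorem, here as in \cite{su}, optimizes over $k$, and does not say that the limit is reached at a finite $k$.
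\end{rem}

\section{Worked example}

We compute a certificate for a representation \eqref{eq:nu} that is not of the kind in Remark~\ref{rem:usual}, so that every step of the proof is used. Let $n=2$ and
\[
P(z,\lambda)=(1-1.44\lambda_{1}\lambda_{2})z^{-1},\qquad Q(z)=\tfrac{1}{2}(z+z^{-1}),\qquad L(z)=1.
\]
Take $\nu_{1}=1.44\lambda_{1}\lambda_{2}x_{1}$, $\nu_{2}=0$ and $\nu_{3}=1$, so that $D=1$ and $d=2$. We certify $\eta=0.5$ with $\epsilon=0.1$. The coefficient of $\lambda_{1}\lambda_{2}$ in $F=\bar{T}-\epsilon s^{2}I$ is indefinite at $z=1$, so \eqref{eq:expand} fails for $k=0$. It holds for $k=1$: with $\Delta=\operatorname{diag}(2,3,3)/\sqrt{10}$,
\[
sF=(\lambda_{1}^{3}+\lambda_{2}^{3})\Delta^{2}+3(\lambda_{1}^{2}\lambda_{2}+\lambda_{1}\lambda_{2}^{2})\,\Delta C\Delta,\qquad C=\begin{pmatrix}1 & \frac{4}{5}x_{1} & 0\\ \frac{4}{5}x_{1} & 1 & 0\\ 0 & 0 & 1\end{pmatrix}.
\]
On $\T$ we have $1-\frac{16}{25}x_{1}^{2}=|4-z^{2}|^{2}/25$, so \eqref{eq:B} with $m=1$ reads
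\[
B=\frac{1}{5}\begin{pmatrix}4-z^{2} & 0 & 0\\ 2+2z^{2} & 5z & 5jz\end{pmatrix}.
\]
The ranges of $B_{0}$ and $B_{2}$ are spanned by the orthonormal vectors $(2,1)^{T}/\sqrt{5}$ and $(-1,2)^{T}/\sqrt{5}$. In this basis the projection step divides the second row by $z$, and gives
\[
\tilde{B}=\frac{1}{\sqrt{5}}\begin{pmatrix}2 & z & jz\\ z & 2 & 2j\end{pmatrix},\qquad\re(\tilde{B}^{*}\tilde{B})=C\ \text{ on }\T.
\]
With the polynomial $R(x)=(1-jx)\tilde{B}(\phi(x))$, the certificate is
\[
S_{0.1,1}=(1+x^{2})(\lambda_{1}^{6}+\lambda_{2}^{6})\Delta^{2}+3(\lambda_{1}^{4}\lambda_{2}^{2}+\lambda_{1}^{2}\lambda_{2}^{4})\,\Delta\re(R^{*}R)\Delta.
\]

\section{Conclusion}

Su's SOS characterization of the robust monotonic convergence rate, for scalar plants with rational uncertainty over a simplex and a fixed Q-filter, follows from the inequality \eqref{eq:coef} and the completed square \eqref{eq:B}. In the frequency domain, the proof also constructs the certificate. The exponent of the multiplier is explicit, and each monomial in the uncertain parameter requires the roots of just one scalar polynomial.

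\end{document}
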